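# How Large Must the Batch Be? The Error Floor and the Exact Small-Batch Rate of Sample-Based TRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-Based Trust Region Policy Optimization (TRPO) draws $M$ on-policy states per iteration and updates the policy only at those states. Its known guarantee is a $\tilde O(1/\sqrt N)$ term plus an error floor of order $1/\sqrt M$, for both the Euclidean and the Kullback-Leibler (KL) proximity terms. We show that the two versions behave very differently. The KL version has a floor of order $1/M$, and with a fixed batch it has no polynomial rate. For step sizes of order $1/\sqrt N$, its worst-case error over small MDPs with bounded concentrability and discount $\gamma$ is
$$\exp\Big(-(1+o(1))\sqrt{\log(1/\gamma)\,\log N}\Big).$$
The Euclidean version has no floor. Its last iterate converges at rate $\tilde O(1/\sqrt N)$ for every batch size, including $M=1$. Bounding the action probabilities from below gives the KL version the same rate.

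## 1 Introduction

Trust region methods in Reinforcement Learning (RL) repeatedly minimize a linearized value plus a proximity term. Shani, Efroni and Mannor (2020) showed that when this term is weighted by the state distribution of the current policy, the method can be analyzed like Mirror Descent (MD) on a convex problem. The weight cancels the state distribution in the gradient, so all states learn at the same speed.

**Sample-Based TRPO:** Their sample-based algorithm uses the empirical distribution of $M$ states as the weight. It has a Euclidean instance, Projected Policy Gradient (PPG), and a KL instance, NE-TRPO. For both, their analysis reaches accuracy $\epsilon$ with batches of order $\epsilon^{-2}$.

**The batch and the adaptive scaling:** A large batch reduces noise, but it has a second role. The cancellation takes place only at sampled states. A state of probability $d$ is updated with probability $1-(1-d)^M$, and $d$ changes with the policy. With a small batch, a state may therefore learn a wrong action quickly and unlearn it slowly. This leads to our question:

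> ***Is the error floor real, and what does Sample-Based TRPO achieve when the batch does not grow?***

Section 2 gives a bound for MD on decreasing costs, and Section 3 defines the algorithm. Section 4 shows that the algorithm emulates value iteration. Sections 5 and 6 treat NE-TRPO and PPG. Our contributions are:

- We determine the worst-case rate of fixed-batch NE-TRPO, including the constant in the exponent. For fixed $\gamma$ and step sizes of order $1/\sqrt N$, accuracy $\epsilon$ takes $(1/\epsilon)^{(1+o(1))\log_{1/\gamma}(1/\epsilon)}$ iterations. No bounded step sizes give a polynomial rate.
- We locate the critical batch size of NE-TRPO. A batch of order $\epsilon^{-1}$ gives polynomial convergence, and a batch of order $\epsilon^{-b}$ with $b<1$ does not.
- We prove a high-probability, last-iterate $\tilde O(1/\sqrt N)$ rate for PPG and for a clipped NE-TRPO. It holds for every batch size and requires coverage of the optimal policy only.

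## 2 Mirror Descent with Decreasing Costs

Let $X$ be a compact convex subset of the simplex $\Delta_A$. The Bregman distance $B(y,x)$ is either $\frac12\|y-x\|_2^2$, paired with the $\ell_2$ norm, or $\mathrm{KL}(y\|x)$, paired with the $\ell_1$ norm. In the KL case all iterates have positive entries. In both cases $B(y,x)\ge\frac12\|y-x\|^2$.

If $\|g\|_1\le G$, the MD step $x^+=\arg\min_{x'\in X}\{\eta\langle g,x'\rangle+B(x',x)\}$ satisfies the standard inequalities (Beck and Teboulle 2003)
$$B(y,x^+)\le B(y,x)-\eta\langle g,x-y\rangle+\tfrac12\eta^2G^2\quad(y\in X),\qquad \|x^+-x\|\le\eta G.\tag{1}$$

Consider sequences $x_k\in X$, $I_k\in\{0,1\}$ and $q_k,r_k\in\mathbb R^A$ adapted to a filtration $(\mathcal F_k)$. If $I_k=0$, then $x_{k+1}=x_k$. If $I_k=1$, then $x_{k+1}$ is the MD step from $x_k$ along an $\mathcal F_{k+1}$-measurable vector $g_k$ with $\|g_k\|_1\le G$ and $\mathbb E[g_k\mid\mathcal F_k]=q_k$. Assume that $r_{k+1}\le r_k$ componentwise.

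**Lemma 1 (Decreasing Costs).** *Fix $L\ge1$, $\delta\ge0$, $i<N$ and an $\mathcal F_i$-measurable $y\in X$. With probability at least $1-Ne^{-L}$, the following holds for every $j\in(i,N]$. If $\ell=\sum_{k=i}^{j-1}I_k\ge1$ and $\|q_k-r_k\|_\infty\le\delta$ for $i\le k<j$, then*
$$\frac1\ell\sum_{k=i}^{j-1}I_k\langle r_k,x_k\rangle\le\langle r_i,y\rangle+\frac{2B(y,x_i)}{\eta \ell}+9L\eta G^2+4\eta NA\delta^2 .$$

The proof is in Appendix A. The perturbation $\delta$ enters only through its square, which will prevent errors from being amplified as they pass between states.

## 3 Preliminaries and Notations

We consider an unregularized discounted MDP with $S$ states, $A\ge2$ actions and costs in $[0,1]$, and write $H=1/(1-\gamma)$. A policy $\pi$ has value $v^\pi$, action value $q^\pi$, Bellman operator $T^\pi v=c^\pi+\gamma P^\pi v$, and visitation distribution $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$.

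The objective is to minimize $\mu v^\pi$, and trajectories restart from a distribution $\nu$. Let $\pi^*$ be optimal at every state, with value $v^*$, and put $d^*=d_{\mu,\pi^*}$. Our only coverage assumption is that of Kakade and Langford (2002):
$$C^*=\max_{s:\,d^*(s)>0}d^*(s)/\nu(s)<\infty .$$

**Sample-Based TRPO** (Shani et al. 2020, Algorithm 4). Start from the uniform policy $\pi_0$. In iteration $k$:

1. Independently for $m=1,\dots,M$, draw $s_m\sim d_{\nu,\pi_k}$ and a uniform action $a_m$. Let $R_m$ be the discounted cost of a rollout of $\pi_k$ from $(s_m,a_m)$.
2. For each sampled state $s$, let $g_k(s,\cdot)$ be the average of the vectors $AR_m\mathbf 1\{\cdot=a_m\}$ over those $m$ with $s_m=s$.
3. At each sampled state, take an MD step of size $t_k$ along $g_k(s,\cdot)$. Leave the other states unchanged.

*PPG* and *NE-TRPO* use $X=\Delta_A$ with the Euclidean and KL distances, respectively. *Clipped NE-TRPO* uses the KL distance on $X=\{x\in\Delta_A:\min_ax(a)\ge1/(AN)\}$. We analyze untruncated sampling.

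Write $v_k=v^{\pi_k}$, $q_k=q^{\pi_k}$ and $e_k=v_k-v^*$, so that the error is $\mu e_k$. Let $I_k(s)$ indicate that $s$ is sampled. Given the past and the sampled states, $g_k(s,\cdot)$ has mean $q_k(s,\cdot)$, and its $\ell_1$ norm is at most $G=AH$. Given the past alone,
$$\Pr(I_k(s)=1)=1-(1-d_{\nu,\pi_k}(s))^M\ \ge\ p(s):=1-(1-(1-\gamma)\nu(s))^M.\tag{2}$$
We use the convention $0\cdot\infty=0$. Since $(1-x)^M\le1/(1+Mx)$,
$$1\le\kappa:=\sum_s\frac{d^*(s)}{p(s)}\le1+\frac{HSC^*}{M}.\tag{3}$$

All upper bounds use a failure probability $\beta\in(0,1)$ and the constant step size $t_k=\eta$, where
$$L=3+\log\frac{SAN^2}{\beta},\qquad \eta=\frac1{20A^{3/2}H^2L^{3/2}\sqrt N}.$$
We also set
$$\delta=\frac H2\sqrt{\frac{AL}N},\qquad \epsilon_N=\frac{A^{3/2}H^4L^{5/2}}{\sqrt N}.$$

## 4 Sample-Based TRPO Emulates Value Iteration

The regret bound of MD at a state covers only the iterations in which that state is sampled. These iterations are selected by the policy and need not be representative. The next proposition uses only their number.

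**Proposition 2 (Improvement and Backup).** *Consider any of the three instances with $t_k=\eta$, and fix a policy $\pi^\circ$ with values in $X$. With probability at least $1-\beta/2$, for all states $s$ and all $0\le i<j\le N$,*
$$v_j(s)\le v_i(s)+\delta,\tag{4}$$
$$v_j(s)\le T^{\pi^\circ}v_i(s)+\frac{1+4B(\pi^\circ(\cdot|s),\pi_i(\cdot|s))}{\eta\,p(s)\,(j-i)}+\delta.\tag{5}$$

The proof is in Appendix B. By (5), a sufficiently long block of iterations acts as one Bellman backup. The required length depends on the Bregman distance at the *start of the block*. For PPG this distance is bounded. For NE-TRPO it grows with all the evidence previously collected against the optimal action.

## 5 The Non-Euclidean Case

### 5.1 Warm Up: Large Batches

The first result bounds the floor by the mass that $d^*$ puts on states missed by the batch. Sampling noise does not contribute to the floor.

**Proposition 3 (Error Floor).** *With probability at least $1-\beta$, NE-TRPO with $t_k=\eta$ satisfies*
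$$\mu e_N\le22\,\epsilon_N+H^3SC^*/M .$$

The proof is in Appendix C.

### 5.2 Small Batches

Our main theorem shows that the floor is real and that descending below it is very slow. Put $\tau_k=\sum_{j<k}t_j$.

**Theorem 4 (Lower Bound: NE-TRPO).** *Let $\gamma\in[1/2,1)$ and $C\ge2$, and let $M\ge1$ and $n\ge2$ be integers. There is a two-action MDP with $O(n^8H^2)$ states, together with $\mu,\nu$ satisfying $C^*\le C$, with the following property. For any step sizes $t_k\in[0,1]$, possibly depending on earlier iterations, with probability at least $0.9$,*
$$\mu e_k\ \ge\ \Omega\Big(\min\Big\{1,\frac CM\Big\}\frac{\gamma^n}{n^6H}\Big)\qquad\text{for all $k$ with }\ \tau_k\le4^n\gamma^{-n(n-1)/2}.$$
*The implied constants are absolute.*

Taking $n=\lceil H\rceil$ gives a floor of order $\min\{1,C/M\}H^{-7}$ that lasts for at least $4^H$ iterations.

The construction, given in Appendix D, is a chain in which each state can prefer its optimal action only after its successor has improved. Each chain state also has a *feeder*, which sends it traffic while the wrong action looks better. When the successor improves, the feeder is the first to switch. The chain state must then undo its accumulated preference with far fewer visits. These delays multiply along the chain.

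The matching upper bound is proved in Appendix C.

**Theorem 5 (Upper Bound: NE-TRPO).** *Let $M\ge1$ and $t_k=\eta$. If an integer $n\ge1$ satisfies*
$$\eta N\ge A\,(33n^2H\kappa)^n\,\gamma^{-n(n+3)/2},$$
*then $\mu e_N\le(2n+1)H\gamma^n$ with probability at least $1-\beta$.*

**Corollary 6 (Exact Rate).** *Fix $\gamma\in[1/2,1)$, $C\ge2$ and $M\ge1$. Let $E_N$ be the supremum of the median of $\mu e_N$ over two-action instances with $C^*\le C$ and $S\le\log^5N$. For NE-TRPO with $t_k=\eta$ and $\beta=1/4$,*
$$E_N=\exp\Big(-(1+o(1))\sqrt{\log(1/\gamma)\log N}\Big).$$
*The lower bound also holds for the best iterate, and for all step sizes in $[0,1]$ with $\tau_N\le2\sqrt N$. This includes the choice $t_k=(1-\gamma)/\sqrt{k+1}$ of Shani et al. For arbitrary step sizes in $[0,1]$, it holds with $2\log N$ in place of $\log N$.*

*Proof.* Put $n_0=\sqrt{\log N/\log(1/\gamma)}$. In Theorem 4, take the least $n$ with $\gamma^{-n(n-1)/2}\ge\sqrt N$. Then $n=(1+o(1))n_0$, $S=O(\log^4N)$, and the error is at least $\gamma^{(1+o(1))n_0}$. For arbitrary step sizes, use $\tau_N\le N$ instead.

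For the upper bound, $\log(\eta N)=(\frac12+o(1))\log N$, and $\log\kappa=O(\log\log N)$ by (3). The condition of Theorem 5 therefore holds for some $n=(1-o(1))n_0$. ∎

**Corollary 7 (Critical Batch Size).** *If $M\ge2H^3SC^*/\epsilon$, NE-TRPO is $\epsilon$-optimal with high probability after $\tilde O(A^3H^8\epsilon^{-2})$ iterations.*

*Conversely, fix $\gamma\in[1/2,1)$, $a>0$ and $b\in[0,1)$. For all small $\epsilon$ and all $M\le\epsilon^{-b}$, there is an instance with $C^*\le2$ and $S=O(\log^4(1/\epsilon))$ such that, for any step sizes in $[0,1]$, with probability at least $0.9$ none of the first $\epsilon^{-a}$ iterates is $\epsilon$-optimal.*

*Proof.* The first claim follows from Proposition 3. For the second, apply Theorem 4 with the least $n$ such that $\gamma^{-n(n-1)/2}\ge\epsilon^{-a}$. Then $n=O(\sqrt{\log(1/\epsilon)})$, and the error is at least $\epsilon^{b+o(1)}$. ∎

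## 6 The Euclidean and Clipped Cases

When the Bregman distance is bounded on $X$, blocks of equal length suffice in (5).

**Theorem 8 (No Error Floor).** *Let $M\ge1$ and $t_k=\eta$. With probability at least $1-\beta$, PPG satisfies*
$$\mu e_N\le203\,\kappa\,\epsilon_N=\tilde O\Big(\Big(1+\frac{HSC^*}M\Big)\frac{A^{3/2}H^4}{\sqrt N}\Big).$$
*Clipped NE-TRPO satisfies the same bound with an additional factor $L$.*

The proof is in Appendix C. Table 1 collects the results.

| Method | Batch size | Iterations |
|---|---|---|
| PPG and NE-TRPO (Shani et al.) | $\epsilon^{-2}$ | $\tilde O(\epsilon^{-2})$ |
| NE-TRPO (Corollary 7) | $\epsilon^{-1}$ | $\tilde O(\epsilon^{-2})$ |
| NE-TRPO (Corollary 7) | $\epsilon^{-b}$, $b<1$ | not polynomial |
| NE-TRPO (Corollary 6) | fixed | $\epsilon^{-(1+o(1))\log_{1/\gamma}(1/\epsilon)}$ |
| PPG and Clipped NE-TRPO (Theorem 8) | any | $\tilde O(\epsilon^{-2})$ |

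*Table 1: Dependence on the accuracy $\epsilon$.*

**Remark 1 (One Sample per Iteration).** For $M=1$, the mean update direction at $s$ is $d_{\nu,\pi_k}(s)q_k(s,\cdot)$, a multiple of the policy gradient of $\nu v^\pi$. PPG and NE-TRPO are then plain projected and exponentiated stochastic gradient descent. Both have rate $1/\sqrt N$ on convex problems. On MDPs, only the first has a polynomial rate.

**Remark 2 (Is Exploration the Obstacle?).** In Theorem 4, every state has restart probability at least $\gamma^n/(M\,\mathrm{poly}(n,H))$. For fixed $M$ and $\gamma$, each state is therefore sampled many times in polynomial time. The delay comes from the change in the sampling frequencies over time.

## 7 Related Works

The algorithm and the closest guarantee are due to Shani et al. (2020). Running an online learner at every state goes back to Even-Dar, Kakade and Mansour (2009).

Sample complexity $\tilde O(\epsilon^{-2})$ is known for other policy optimization schemes, for example with a generative model (Lan 2023; Barua and Khodadadian 2026) or an off-policy critic (Hamza and Chen 2026). Lan, Li and Zhao (2023) update one sampled state at a time. Their sample bounds use a generative model, and their step size conditions for time-varying sampling involve ratios of consecutive sampling distributions. For projected stochastic gradient descent without large batches, Fatkhullin, He and Hu (2024) obtain $\tilde O(\epsilon^{-3})$ under hidden convexity, which requires an invertible map from policies to occupancy measures. Theorem 8 needs only $C^*<\infty$, and so allows states that are never visited.

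Li, Wei, Chi and Chen (2023) proved that softmax policy gradient can take super-exponential time in $H$. Our chain, pool and feeders are inspired by their chain, buffer and booster states. Their updates are damped by the action probability, a factor that NE-TRPO does not have. In our construction the delay arises because the feeders learn to redirect their traffic.

Laroche and Tachet des Combes (2022) observed that slow unlearning compounds along a chain and worsens when visitation decays, using a model with prescribed $q$-values. Theorem 4 realizes this effect in an MDP under the algorithm's own sampling, and Theorem 5 shows that the resulting exponent is the worst possible.

Kash, Reyzin and Yu (2024) state $\sqrt T$ regret bounds for per-state bandit learners along one trajectory of an ergodic MDP. They pass from regret on visited rounds to regret on all rounds. Their sampling model differs from ours, but Theorem 4 shows that this passage cannot have polynomial cost for NE-TRPO under restarts.

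Among our tools, the suffix-averaging step is from Shamir and Zhang (2013). Restricting multiplicative weights to a truncated simplex is a standard tracking device (Herbster and Warmuth 2001). Jia and Lan (2026) use approximate monotonicity over epochs for a different, value-based algorithm.

## 8 Conclusions and Future Work

The batch in NE-TRPO is needed to keep the update frequencies of the important states steady. Without it, the worst-case rate drops from $N^{-1/2}$ to $\exp(-\Theta(\sqrt{\log N}))$. A bounded Bregman distance removes this need.

Several questions remain open. Our upper bounds use a step size tuned to $N$, and their polynomial factors are not optimized. For larger bounded step sizes, a factor $\sqrt2$ in the exponent of Corollary 6 is undetermined. We have not treated unbounded step sizes or regularized MDPs.

## References

- Barua, A., and Khodadadian, S. 2026. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
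- Beck, A., and Teboulle, M. 2003. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*.
- Even-Dar, E., Kakade, S., and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research*.
- Fatkhullin, I., He, N., and Hu, Y. 2024. Stochastic optimization under hidden convexity. arXiv:2401.00108.
- Hamza, I., and Chen, Z. 2026. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Herbster, M., and Warmuth, M. 2001. Tracking the best linear predictor. *JMLR*.
- Jia, Z., and Lan, G. 2026. Value mirror descent for reinforcement learning. arXiv:2604.06039.
- Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- Kash, I., Reyzin, L., and Yu, Z. 2024. Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. *ALT*.
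- Lan, G. 2023. Policy mirror descent for reinforcement learning. *Mathematical Programming*.
- Lan, G., Li, Y., and Zhao, T. 2023. Block policy mirror descent. *SIAM Journal on Optimization*.
- Laroche, R., and Tachet des Combes, R. 2022. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. 2023. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*.
- Shamir, O., and Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization. *ICML*.
- Shani, L., Efroni, Y., and Mannor, S. 2020. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. *AAAI*.

## Appendix A: Proof of Lemma 1

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

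For $k\ge i$, let $Y_k=\{x\in X:\langle r_k,x\rangle\le\langle r_i,y\rangle\}$. These sets contain $y$ and increase with $k$. Let $y_k$ minimize $B(\cdot,x_k)$ over $Y_k$, and put
$$D_k=B(y_k,x_k),\qquad a_k=\langle r_k,x_k-y_k\rangle .$$
Then $D_i\le B(y,x_i)$ and $\|x_k-y_k\|\le\sqrt{2D_k}$. Since $y_k=x_k$ whenever $x_k\in Y_k$,
$$a_k\ge\max\{0,\ \langle r_k,x_k\rangle-\langle r_i,y\rangle\}.$$

Let $\zeta_k=I_k\langle q_k-g_k,x_k-y_k\rangle$. Given $\mathcal F_k$, it is centered and lies in an interval of length $2I_kG\sqrt{2D_k}$. By Hoeffding's lemma, $\exp(\lambda\sum\zeta_k-\lambda^2G^2\sum I_kD_k)$ is a supermartingale. Apply Ville's inequality with $\lambda=1/(4\eta G^2\ell)$ for each $\ell=1,\dots,N$. With probability at least $1-Ne^{-L}$, for all such $\ell$ and all $j'\ge i$,
$$\eta\sum_{k=i}^{j'-1}\zeta_k\le\frac1{4\ell}\sum_{k=i}^{j'-1}I_kD_k+4\ell L\eta^2G^2.\tag{6}$$

Take $j$ and $\ell$ as in the statement. For $i\le k<j$,
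$$\eta|\langle q_k-r_k,x_k-y_k\rangle|\le\eta\delta\sqrt{2AD_k}\le\frac{D_k}{4\ell}+2\ell\eta^2A\delta^2 .$$
Since $y_k\in Y_{k+1}$, inequality (1) gives
$$D_{k+1}\le D_k+\eta\zeta_k+I_k\Big(-\eta a_k+\frac{D_k}{4\ell}+2\ell\eta^2A\delta^2+\frac{\eta^2G^2}2\Big).$$
Let $\bar D=\max_{i\le k\le j}D_k$ and $Q=B(y,x_i)+\ell\eta^2(2NA\delta^2+\frac92LG^2)$. Summing and using (6), we obtain for every $j'\in[i,j]$
$$D_{j'}+\eta\sum_{k=i}^{j'-1}I_ka_k\le Q+\bar D/2 .$$
As $a_k\ge0$, this implies $\bar D\le2Q$. Taking $j'=j$ then gives $\eta\sum_{k=i}^{j-1}I_ka_k\le2Q$. Dividing by $\eta\ell$ proves the lemma. ∎

## Appendix B: Proof of Proposition 2

Let $\underline v_k=\min_{i\le k}v_i$, componentwise, and define
$$r_k(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\underline v_k(s'),\qquad u_k=T^{\pi_k}\underline v_k\le v_k .$$
The vectors $r_k$ are nonincreasing in $k$, and $u_k(s)=\langle r_k(s,\cdot),\pi_k(\cdot|s)\rangle$. Put $\xi=10L\eta G^2$. Our parameters satisfy $4NA\delta^2=LG^2$ and $L\xi=(1-\gamma)\delta$. In particular, the last two terms in Lemma 1 sum to $\xi$.

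**The good event.** Let $\mathcal F_k$ contain the earlier iterations and the states sampled in iteration $k$. Apply Lemma 1 for every $s$, every $i<N$, and both $y=\pi_i(\cdot|s)$ and $y=\pi^\circ(\cdot|s)$.

By (2), the count $\ell_{ij}(s)=\sum_{k=i}^{j-1}I_k(s)$ stochastically dominates a binomial variable with parameters $j-i$ and $p(s)$. The Chernoff bound gives, except with probability $e^{-L}$,
$$\ell_{ij}(s)\ge p(s)(j-i)-\sqrt{2Lp(s)(j-i)}.\tag{7}$$
All these statements hold together with probability at least $1-3SN^2e^{-L}\ge1-\beta/2$. We work on this event.

**From averages to the last iterate.** We show by induction on $j$ that $v_j\le\underline v_j+\delta$. This is clear for $j=0$. Assume it for all $k<j$, so that $\|q_k-r_k\|_\infty\le\delta$ for those $k$.

Fix $s$ and $i<j$, and drop $s$ from the notation. Suppose $s$ is sampled at times $k_1<\dots<k_\ell$ in $[i,j)$, where $\ell\ge1$. Let $\bar u_m$ be the average of $u_{k_m},\dots,u_{k_\ell}$. Lemma 1, started at $k_m$ with $y=\pi_{k_m}$, gives $\bar u_m\le u_{k_m}+\xi$. Since $(\ell-m+1)\bar u_m=u_{k_m}+(\ell-m)\bar u_{m+1}$, it follows that
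$$\bar u_{m+1}\le\bar u_m+\frac{\xi}{\ell-m}\qquad(m<\ell).$$
Hence $u_{k_\ell}\le\bar u_1+\xi(1+\log N)$. The monotonicity of $r_k$ and the second part of (1) give $u_j\le u_{k_\ell}+\eta G^2\le u_{k_\ell}+\xi$. Finally, bound $\bar u_1$ by Lemma 1 started at $i$. As $3+\log N\le L$, we obtain
$$u_j\le\langle r_i,y\rangle+\frac{2B(y,\pi_i)}{\eta\ell}+(1-\gamma)\delta,\qquad y\in\{\pi_i,\pi^\circ\}.\tag{8}$$

**Improvement.** With $y=\pi_i$, (8) gives $u_j\le u_i+(1-\gamma)\delta\le v_i+(1-\gamma)\delta$. This also holds if $\ell=0$ or $i=j$, since then $u_j\le u_i$. Minimizing over $i\le j$ at every state yields
$$T^{\pi_j}(\underline v_j+\delta)=u_j+\gamma\delta\le\underline v_j+\delta .$$
Iterating the monotone contraction $T^{\pi_j}$ gives $v_j\le\underline v_j+\delta$. This completes the induction and proves (4).

**Backup.** We now have $v_j=T^{\pi_j}v_j\le u_j+\gamma\delta$, and also $\langle r_i,\pi^\circ\rangle\le T^{\pi^\circ}v_i$. If $p(s)(j-i)\ge8L$, then (7) gives $\ell\ge p(s)(j-i)/2$, and (5) follows from (8). Otherwise the fraction in (5) is at least $1/(8L\eta)\ge H$, so (5) is trivial. ∎

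## Appendix C: Proofs of the Upper Bounds

Write $P^*=P^{\pi^*}$, and put $f_k=\gamma P^*e_k=T^{\pi^*}v_k-v^*\ge0$.

### C.1 Proof of Theorem 8

Let $R=\lfloor HL\rfloor$, so that $\gamma^R\le e^{1-L}\le1/N$. If $N<R$, then $\epsilon_N\ge H$ and there is nothing to prove. Otherwise split the iterations into $R$ blocks, each of length at least $N/(2HL)$.

For PPG, take $\pi^\circ=\pi^*$ and note that $B\le1$. By (5), each block $[i,j)$ satisfies
$$e_j\le\gamma P^*e_i+\frac{10HL}{\eta N}\cdot\frac1p+\delta .$$
Iterate over the blocks and use $\mu\sum_{t\ge0}(\gamma P^*)^t=Hd^*$. This gives
$$\mu e_N\le\frac HN+\frac{10H^2L\kappa}{\eta N}+H\delta\le202\,\kappa\epsilon_N .$$

For Clipped NE-TRPO, take $\pi^\circ=(1-1/N)\pi^*+\pi_0/N$. Then $B\le\log(AN)\le L$ and $T^{\pi^\circ}v_i\le T^{\pi^*}v_i+H/N$. The middle term above gains a factor $L$, and a term $H^2/N\le\epsilon_N$ is added. ∎

### C.2 Proof of Proposition 3

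Sum (1) at a state $s$ with $y=\pi^*(\cdot|s)$. The initial distance is at most $\log A$. By the maximal Azuma-Hoeffding inequality, except with probability $Se^{-L}\le\beta/2$, replacing $g_k$ by $q_k$ costs at most $\eta G\sqrt{2NL}\le1/2$ in every partial sum at every state. Also $N\eta^2G^2/2\le1/2$. Thus, for all $s$ and all $i\le N$,
$$B(\pi^*(\cdot|s),\pi_i(\cdot|s))+\eta\sum_{k<i}I_k(s)\,(v_k-T^{\pi^*}v_k)(s)\le1+\log A.\tag{9}$$
We work on this event together with that of Proposition 2 for $\pi^\circ=\pi^*$.

An iteration in which $s$ is not sampled has $(v_k-T^{\pi^*}v_k)(s)\le H$. By (7) and (9),
$$\frac1N\sum_{k<N}(v_k-T^{\pi^*}v_k)(s)\le\frac L{\eta N}+H(1-p(s))+H\sqrt{2L/N}.$$
Since $(I-\gamma P^*)e_k=v_k-T^{\pi^*}v_k$, we have $\mu e_k=Hd^*(v_k-T^{\pi^*}v_k)$. Using (4) and $1-p\le1/p-1$, we conclude that
$$\mu e_N\le\delta+\frac{HL}{\eta N}+H^2(\kappa-1)+H^2\sqrt{2L/N}\le22\,\epsilon_N+H^2(\kappa-1).$$
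The claim follows from (3). ∎

### C.3 Proof of Theorem 5

We work on the same event. Since $T^{\pi^*}v_k-v_k\le f_k$, inequality (9) bounds the Bregman distance at time $i$ by $A+\eta\sum_{k<i}f_k(s)$. Hence (5) gives
$$e_j(s)\le f_i(s)+\frac{5A/\eta+4\sum_{k<i}f_k(s)}{p(s)(j-i)}+\delta.\tag{10}$$

Let $K=\sum_{t\ge0}(\gamma P^*)^t(1/p)$, a vector with entries in $[H,\infty]$. It satisfies $K=1/p+\gamma P^*K$ and $\mu K=H\kappa$. Put $\theta=\gamma^n/\kappa$, and define
$$N_0=0,\qquad N_1=\Big\lceil\frac{20A}{\eta\theta}\Big\rceil,\qquad N_{h+1}=\Big\lceil\frac{32n^2H\gamma^{h-1}}\theta\Big\rceil N_h\quad(1\le h<n).$$
Then $N_{h+1}\ge2N_h$, and $\gamma^hN_{h+1}$ increases with $h$. Multiplying the ratios gives
$$N_n\le A(33n^2H\kappa)^n\gamma^{-n(n+3)/2}/\eta\le N .$$
In particular, $\delta\le H/(\eta N)\le\theta H\le\theta K$.

We prove by induction on $h\le n$ that
$$e_k\le H\gamma^h+2h\theta K\qquad\text{for }N_h\le k\le N.\tag{11}$$
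The case $h=0$ is trivial. Assume (11) up to some $h<n$, and fix $s$ and $j\in[N_{h+1},N]$.

If $\theta K(s)\ge H\gamma^h$, then (11) already gives $e_j(s)\le(2h+1)\theta K(s)$, which suffices.

Suppose instead that $\theta K(s)<H\gamma^h$. For $l\le h$ and $k\ge N_l$, applying $\gamma P^*$ to (11) gives
$$f_k(s)\le H\gamma^{l+1}+2l\theta K(s)\le2nH\gamma^l .$$
Therefore
$$\sum_{k<N_h}f_k(s)\le2nH\sum_{l<h}\gamma^lN_{l+1}\le2n^2H\gamma^{h-1}N_h\le\theta N_{h+1}/16 .$$
Also $5A/\eta\le\theta N_{h+1}/4$. With $i=N_h$, the numerator in (10) is thus at most $\theta N_{h+1}/2\le\theta(j-i)$. Hence
$$e_j(s)\le H\gamma^{h+1}+2h\theta K(s)+\theta/p(s)+\delta\le H\gamma^{h+1}+(2h+2)\theta K(s).$$
This proves (11). Taking $h=n$ and applying $\mu$ gives $\mu e_N\le(2n+1)H\gamma^n$. ∎

## Appendix D: Proof of Theorem 4

### D.1 The Instance

Define
$$\alpha=\frac1{20n},\qquad w=\frac{\alpha(1-\gamma)}{3n},\qquad\rho=\frac{\gamma\alpha^2w}9,\qquad w_i=\frac{\rho\gamma^{n-i}}{16},\qquad W=\Big\lceil\frac{320}{\rho^2}\Big\rceil,$$
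$$c_0=\alpha^2/6,\qquad c_i=\gamma e^{-17\alpha}c_{i-1},\qquad\lambda_i=\rho c_i .$$
Note that $\alpha\le1/40$, $w\le\alpha/6$, $\rho\le\alpha^3/54$ and $c_{i-1}\le4c_i$.

There is an absorbing state $z$ of zero cost, a *pool* of $W$ states, *chain states* $s_1,\dots,s_n$, and *feeders* $s'_1,\dots,s'_n$. A move to $s_0$ means a move to a uniformly random pool state, and $v(s_0)$ denotes the average value over the pool. The two actions are *stop* and *go*.

| State | Stop: cost; next state | Go: cost; next state | $M(1-\gamma)\nu$ |
|---|---|---|---|
| pool state | $2c_0$; $z$ | $0$; $z$ | $w/W$ |
| $s_i$ | $c_i$; $z$ | $0$; $s_{i-1}$ | $w_i$ |
| $s'_i$ | $e^{9\alpha}c_i$; $s_i$ with probability $\alpha$, otherwise $z$ | $0$; $s_{i-1}$ | $w$ |

These states have total restart probability at most $\alpha/M$, and the remainder is placed on $z$. The number of states is $O(\rho^{-2})=O(n^8H^2)$.

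Let $\mu$ put mass $\chi=\min\{1,\rho C/(16M)\}$ on $s_n$ and the rest on $z$. The policy $\pi^*$ that always goes is optimal, with $v^*=0$. We have $d^*(s_i)=(1-\gamma)\chi\gamma^{n-i}$. The ratio $d^*/\nu$ is at most $16\chi M/\rho$ on the chain, at most $\chi M/w$ on the pool, at most $2$ at $z$, and zero at the feeders. Thus $C^*\le C$.

### D.2 The Dynamics of the Log-Odds

Let $x_i(k)$ and $y_i(k)$ be the log-odds of *go* under $\pi_k$ at $s_i$ and $s'_i$, respectively. Let $\sigma$ be the logistic function. The action value of *go* at both states is $J_i(k)=\gamma v_k(s_{i-1})$. The action values of *stop* are $c_i$ and $e^{9\alpha}c_i+\gamma\alpha v_k(s_i)$.

Put $\phi_k=Md_{\nu,\pi_k}$. A trajectory visits each chain state, and the pool, at most once. So $\phi_k(s_i)\le\alpha$, and the total of $\phi_k$ over the pool is at most $\alpha$. The flow equations give
$$\phi_k(s'_i)=w,\qquad\phi_k(s_i)=\gamma\alpha w\,\sigma(-y_i(k))+w_i+b_i(k).\tag{12}$$
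Here $b_i$ is the traffic from the level above. It satisfies $b_n=0$ and
$$0\le b_i(k)\le\alpha e^{x_{i+1}(k)}+we^{y_{i+1}(k)}\qquad(i<n).\tag{13}$$
Since $\phi_k(s)\le\alpha$ for $s\ne z$, such a state is sampled with probability between $e^{-\alpha}\phi_k(s)$ and $\phi_k(s)$.

In iteration $k$, the log-odds at $s$ change by $U_k(s)-V_k(s)$, where
$$U_k(s)=t_kI_k(s)g_k(s,\text{stop}),\qquad V_k(s)=t_kI_k(s)g_k(s,\text{go}).$$
A rollout costs at most $3c_0$, so both variables lie in $[0,\alpha^2]$.

Consider any adapted sequence $Z_j\in[0,\alpha^2]$ with conditional means $\bar Z_j$. By convexity,
$$\mathbb E[e^{Z_j/\alpha}\mid\text{past}]\le\exp(e^\alpha\bar Z_j/\alpha),\qquad \mathbb E[e^{-Z_j/\alpha}\mid\text{past}]\le\exp(-e^{-\alpha}\bar Z_j/\alpha).$$
By Ville's inequality, each of the following two bounds holds for all $k$, except with probability $e^{-1/\alpha}$:
$$e^{-\alpha}\sum_{j<k}\bar Z_j-1\ \le\ \sum_{j<k}Z_j\ \le\ e^\alpha\sum_{j<k}\bar Z_j+1 .$$
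For each $i$, apply the upper bound to $U_j(s_i)$, $U_j(s'_i)$ and $\sigma(-y_i(j))V_j(s'_i)$. Apply the lower bound to $V_j(s_i)$, $V_j(s'_i)$ and $\sigma(-y_i(j))U_j(s'_i)$. The total failure probability is at most $6ne^{-20n}<1/20$. Outside this failure event, the log-odds at $s\in\{s_i,s'_i\}$ at time $k$ are at most
$$2+e^{-2\alpha}\sum_{j<k}t_j\phi_j(s)\big[e^{3\alpha}q_j(s,\text{stop})-J_i(j)\big].\tag{14}$$

We next show that the feeder's traffic cannot teach $s_i$ to go. The function $F=\log\sigma$ has derivative $\sigma(-y)$, which changes by a factor of at most $e^\alpha$ over a distance $\alpha$. Thus, for $U,V\in[0,\alpha]$,
$$F(y+U-V)-F(y)\ge\sigma(-y)(e^{-\alpha}U-e^\alpha V).$$
Sum this along $y_i$, using $F\le0$, $F(0)=-\log2$ and $q_j(s'_i,\text{stop})\ge e^{9\alpha}c_i$. The concentration bounds give
$$\sum_{j<k}t_jw\,\sigma(-y_i(j))\big[e^{4\alpha}c_i-J_i(j)\big]\le e^{-2\alpha}(\log2+e^\alpha+e^{-\alpha})\le3.\tag{15}$$

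For $1\le i\le n+1$, call level $i$ *blocked* at time $k$ if $v_k(s_{i-1})\ge e^{-\alpha}c_{i-1}$. For $i\le n$, this is equivalent to $J_i(k)\ge e^{16\alpha}c_i$.

Insert (12) into (14) for $s=s_i$. Bound the feeder term by (15), using $e^{-2\alpha}(e^{4\alpha}-e^{3\alpha})\ge\alpha$ and $\gamma\alpha^2wc_i=9\lambda_i$. For the remaining traffic, $e^{-2\alpha}[e^{3\alpha}c_i-J_i(j)]$ is negative at blocked times and at most $2c_i$ otherwise. We obtain
$$x_i(k)\le3-9\lambda_i\sum_{j<k}t_j\sigma(-y_i(j))+2c_i\sum_{\substack{j<k:\ i\text{ not}\\ \text{blocked at }j}}t_j\big(w_i+b_i(j)\big).\tag{16}$$

We record two facts for $i\le n$.

**(a)** *Level $i+1$ is blocked at time $k$ if level $i$ is, or if $x_i(k)\le\log\alpha$.*

In the first case, $v_k(s_i)$ is a convex combination of $c_i$ and $J_i(k)\ge c_i$. In the second, $v_k(s_i)\ge c_i/(1+\alpha)\ge e^{-\alpha}c_i$.

**(b)** *If level $i$ is blocked at all times before $k$, then $y_i(k)\le2-\lambda_i\tau_k$ and $x_i(k)\le3-\lambda_i\tau_k$.*

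At a blocked time, $q_j(s'_i,\text{stop})\le(e^{-7\alpha}+\alpha)J_i(j)$. For $\alpha\le1/40$ we have $e^{-2\alpha}(e^{-4\alpha}+\alpha e^{3\alpha}-1)\le-\alpha$. So (14) gives $y_i(k)\le2-\alpha wc_i\tau_k\le2-\lambda_i\tau_k$. The same bound holds at earlier times, so $\sigma(-y_i(j))\ge\sigma(-2)>1/9$ for $j\le k$. The bound on $x_i$ now follows from (16).

### D.3 The Delays Multiply

Define $\Theta_1=1/(\rho\lambda_1)$ and $\Theta_{i+1}=4\gamma^{-(n-i)}\Theta_i$. For $i\le n$, these satisfy
$$\lambda_i\Theta_i\ge1/\rho,\qquad 2c_iw_i\Theta_{i+1}=\lambda_i\Theta_i/2 .$$
We prove by induction that *level $i$ is blocked whenever $\tau_k\le\Theta_i$.*

**The first level.** Let $Z$ be the sum of $U_j(s)$ over all pool states $s$ and all $j$ with $\tau_j\le\Theta_1$. Then
$$\mathbb EZ\le2c_0\alpha(\Theta_1+1)\le16\alpha/\rho^2\le\alpha W/20 .$$
By Markov's inequality, $Z\le\alpha W$ except with probability $1/20$. We work on this event as well.

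If $\tau_k\le\Theta_1$, the positive parts of the pool's log-odds sum to at most $Z$. Since $\sigma(-x)\ge\frac12-\frac14\max\{x,0\}$,
$$v_k(s_0)\ge c_0\Big(1-\frac Z{2W}\Big)\ge c_0(1-\alpha/2)\ge e^{-\alpha}c_0 .$$

**The induction step.** Assume the claim for some $i\le n$. Suppose that level $i+1$ first fails to be blocked at a time $k$ with $\tau_k\le\Theta_{i+1}$. By (a) and the induction hypothesis, $\tau_k>\Theta_i$. We bound the three contributions to (16).

1. The times $j<k$ with $\tau_j\le\Theta_i$ have total step size greater than $\Theta_i$. At these times $\sigma(-y_i(j))>1/9$, by (b). The negative term is therefore at most $-\lambda_i\Theta_i$.

2. The restart traffic contributes at most $2c_iw_i\Theta_{i+1}=\lambda_i\Theta_i/2$.

3. Level $i+1$ is blocked at all times before $k$. For $i<n$, fact (b) and (13) give $b_i(j)\le\frac76\alpha e^{3-\lambda_{i+1}\tau_j}\le e^{-\lambda_i\tau_j/4}$ for $j<k$. The final bound is trivial for $i=n$. Only times with $\tau_j>\Theta_i$ enter the last sum in (16). As $t_j\le1$, their contribution is at most
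$$2c_i\cdot2\int_{\Theta_i}^\infty e^{-\lambda_i\tau/4}\,d\tau\le\frac{16}\rho e^{-1/(4\rho)}\le1 .$$

Together these give
$$x_i(k)\le4-\lambda_i\Theta_i/2\le4-\frac1{2\rho}\le\log\alpha .$$
By (a), level $i+1$ is blocked at time $k$, a contradiction. This completes the induction.

**Conclusion.** We have $\Theta_{n+1}\ge4^n\gamma^{-n(n-1)/2}$. With probability at least $0.9$, level $n+1$ is blocked whenever $\tau_k\le\Theta_{n+1}$. At all such times,
$$\mu e_k=\chi\,v_k(s_n)\ge\chi c_0\gamma^ne^{-(17n+1)\alpha}\ge\frac{\rho\alpha^2}{96e}\min\Big\{1,\frac CM\Big\}\gamma^n .$$
Since $\rho\alpha^2=\gamma\alpha^5/(27nH)=\Omega(n^{-6}H^{-1})$, the theorem follows. ∎
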